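# Stronger Verifiers, Slower Repair: Lower Bounds for Counterexample-Guided Repair of Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided repair of a linear model terminates if the verifier returns most-violating counterexamples. We ask how long it takes. For least-squares regression on an $n$-dimensional box, repair can visit all $2^n$ vertices, so the bound behind the termination proof is exact. Relaxing optimality helps little. We construct a training set on which *every* verifier that returns vertices with at least an $\alpha$-fraction of the largest violation needs $2^{\Omega(\alpha\sqrt n)}$ repair steps. This holds even if the verifier knows the training set and returns all such vertices at once. For strictly convex losses unknown to the verifier, we locate the threshold for efficient repair up to a logarithmic factor. Polynomially many steps are achievable for $\alpha=O(\log n/n)$, but not for $\alpha=\omega(\log^2 n/n)$.

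## 1. Introduction

A trained model that violates a safety specification can often be corrected by a simple loop. A verifier finds a violating input, the model is retrained subject to all inputs found so far, and the process repeats. Boetius, Leue and Sutter (2023) analyse this *counterexample-guided repair* as a robust optimisation algorithm. They show that arbitrary counterexamples can make it run forever, whereas most-violating counterexamples guarantee termination for linear models.

Their guarantee rests on counting the vertices of the input set. For an $L_\infty$ ball in dimension $n$, it allows $2^n+1$ repair steps. One might hope that this is loose for a convex loss, since the loop keeps every counterexample and retrains to optimality. One might also hope for a better verifier between the extremes of "any counterexample" and "the worst counterexample". Boetius et al. name further classes of verifiers as a direction for future work.

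We address both questions by grading verifiers according to the fraction $\alpha$ of the largest violation that they guarantee. Our contributions are:

1. We show that the bound $2^n+1$ is attained by least-squares regression. The number of steps stays exponential when all most-violating counterexamples are unique and the data is slightly perturbed.
2. We prove a lower bound of $2^{\Omega(\alpha\sqrt n)}$ that holds, on a single least-squares instance, for all vertex-returning verifiers with guarantee $\alpha$.
3. For verifiers that do not see the loss, we prove a lower bound of $2^{\Omega(\sqrt{\alpha n})}$ and an upper bound of $2^{O(\alpha n)}\mathrm{poly}(n)$.

## 2. Related Work

**Repair.** The closest results are Theorems 4.3 and 4.4 of Boetius et al. (2023), which give termination for linear and for element-wise monotone constraints. Our instances satisfy the hypotheses on the model and input set in both. Kresse et al. (2026) prove termination results for repairing controllers, and Wurm (2026) studies repair as a decision problem.

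**Constraint Generation.** The repair loop is the cutting-set method of Mutapcic and Boyd (2009). The original lasso algorithm (Tibshirani, 1996) is another instance of it. Kelley's method needs exponentially many cuts on an example with a curved objective (Nesterov, 2004, Section 3.3.2). Klein and Young (2015) prove polynomial lower bounds for Dantzig–Wolfe-type algorithms. These extend to approximate oracles because an exact oracle is one particular approximate oracle. Our bounds instead hold for every approximate oracle that returns vertices, however helpful. We know of no earlier superpolynomial bound of this kind, nor of one for most-violating counterexamples on a box.

**Exponential Examples.** Following Klee and Minty (1972), exponential examples are known for the lasso path (Mairal and Yu, 2012), Wolfe's method (De Loera et al., 2020) and the active-set method under all pivot rules (Bach et al., 2025). Those methods maintain a small active set, whereas repair optimises over its entire history. From this literature we borrow separated scales, binary counters (Friedmann, 2009) and the simulation of circuits inside an optimisation problem (Fearnley and Savani, 2015). Our set systems are designs in the sense of Nisan and Wigderson (1994).

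**Choosing Cuts.** Central query points are an established way to stabilise cut and column generation (Goffin et al., 1992; Ben-Ameur and Neto, 2007). Chandrasekaran et al. (2016) select cuts that give polynomially many rounds for perfect matchings. Our upper bound applies the centre-of-gravity method (Levin, 1965; Newman, 1965) in the input space.

## 3. Preliminaries and Problem Statement

### 3.1 Repairing Linear Models

The model has parameters $\theta=(w,b)\in\mathbb R^{n+1}$ and output $g(\theta,x)=w^{\mathsf T}x+b$. The specification demands a non-negative output on $\mathcal X=[0,1]^n$. The repair problem is

$$R:\quad \text{minimise } J(\theta)\quad\text{subject to } g(\theta,x)\ge0\quad\forall x\in\mathcal X .$$

The loss $J$ is always strictly convex and coercive. In a *least-squares instance*, $J$ is the mean squared error on $O(n)$ rational data points of total bit size polynomial in $n$.

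We identify vertices of $\mathcal X$ with sets $A\subseteq[n]$, so that $g(\theta,A)=b+\sum_{i\in A}w_i$. The largest violation is

$$\operatorname{viol}(\theta)=-\min_{x\in\mathcal X}g(\theta,x)=-b+\sum_i\max(0,-w_i).$$

For a family $S$ of vertices, $\theta(S)$ denotes the unique minimiser of $J$ subject to $g(\theta,A)\ge0$ for all $A\in S$.

> **Algorithm 1 (Counterexample-Guided Repair).** Start with $S=\emptyset$. In each *repair step*, compute $\theta(S)$. If $\operatorname{viol}(\theta(S))\le0$, stop. Otherwise, add the verifier's counterexample to $S$.

### 3.2 Verifiers

**Definition ($\alpha$-Verifier).** Let $0<\alpha\le1$. Given $\theta$ with $\operatorname{viol}(\theta)>0$, an *$\alpha$-verifier* returns a vertex $A$ with
$$-g(\theta,A)\ge\alpha\operatorname{viol}(\theta).\tag{1}$$
It may use memory, randomness, unlimited computation and knowledge of $J$. It is *loss-blind* if its only information about $J$ is the sequence of iterates.

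For $\alpha=1$, these are the optimal verifiers that prefer vertices, as in Boetius et al. No vertex can be returned twice, so every $\alpha$-verifier gives termination within $2^n+1$ steps. We ask how far this bound can be lowered.

## 4. Step Bounds for Algorithm 1

Table 1 collects the results. Appendix A contains the full proofs. Throughout, $c>0$ is an absolute constant.

**Table 1: Worst-Case Numbers of Repair Steps**

| Verifier | Loss | Steps | Result |
|---|---|---|---|
| Optimal, fixed tie-breaking | Least squares | $2^n+1$ | Theorem 1 |
| Every optimal verifier | Least squares | $2^{\Omega(n)}$ | Theorem 2 |
| Every $\alpha$-verifier | Least squares | $2^{\Omega(\alpha\sqrt n)}$ | Theorem 3 |
| Every loss-blind $\alpha$-verifier | Strictly convex | $2^{\Omega(\sqrt{\alpha n})}$ | Theorem 4 |
| Some loss-blind $\alpha$-verifier | Strictly convex | $2^{O(\alpha n)}\mathrm{poly}(n)$ | Theorem 5 |

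### 4.1 Optimal Verifiers

**Theorem 1 (All Vertices).** *For every $n$, there is a least-squares instance on which Algorithm 1 takes exactly $2^n+1$ steps with the optimal verifier that returns $\{i:w_i\le0\}$.*

*Proof Idea.* The features are uncorrelated and have geometrically decreasing scales. Retraining prefers to move late weights, so the counterexamples count down in binary. ∎

This instance relies on how zero weights are treated. The next one does not.

**Theorem 2 (Unique Counterexamples).** *For every even $n$, there is a least-squares instance on which each of the first $2^{n/2+1}-1$ iterates has a unique most-violating counterexample in $\mathcal X$. The same holds for all sufficiently close training sets.*

*Proof Idea.* Each bit of the counter receives a second, *guard* coordinate. When a bit is set, its guard weight becomes large. This disables the earlier counterexamples that contain the guard, so the lower bits must be repaired again. ∎

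As a consequence, Tibshirani's lasso algorithm can take exponentially many iterations on unstandardised predictors (Appendix A.3).

### 4.2 Approximately Optimal Verifiers

An $\alpha$-verifier with, say, $\alpha=1/2$ has much more freedom. It can omit guards and so produce counterexamples that stay relevant throughout the run. Our main result shows that no use of this freedom makes repair efficient.

**Theorem 3 (All $\alpha$-Verifiers).** *For all $n$ and $\alpha$, there is a least-squares instance on which Algorithm 1 takes at least $2^{c\alpha\sqrt n}$ steps with every $\alpha$-verifier. This remains true if each step may add any non-empty set of vertices satisfying (1).*

*Proof Idea.* We replace each counter coordinate by a block. Within a block, the violation is spread evenly over a set that encodes the higher bits, and all other weights are large. By (1), a counterexample contains a substantial part of such a set. Different code sets overlap little, so the counterexample becomes useless once the higher bits change.

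The code sets must be computed by the least-squares problem itself. An opening phase forces the verifier to supply constraints that turn additional weights into logic gates. ∎

### 4.3 The Threshold for Loss-Blind Verifiers

Practical verifiers see the model but not its loss. For them, much weaker guarantees are already harmful.

**Theorem 4 (Loss-Blind Lower Bound).** *For all $n$ and $\alpha$ and every loss-blind $\alpha$-verifier, there is a strictly convex, coercive loss on which Algorithm 1 takes at least $2^{c\sqrt{\alpha n}}$ steps with probability at least $1/2$.*

*Proof Idea.* We use the same counter with random code sets. The verifier cannot aim at sets it has not seen, so smaller blocks suffice. ∎

**Theorem 5 (Loss-Blind Upper Bound).** *For $\alpha\le1/2$, there is a deterministic loss-blind $\alpha$-verifier with which Algorithm 1 takes $O(2^{4\alpha n}n^3\log(2n))$ steps on every strictly convex, coercive loss.*

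*Proof Idea.* One fixed cube of side $\alpha$ contains a sufficiently violating input for every iterate. The verifier searches for this cube and covers each guess by the convex hull of few vertices. ∎

Thus a loss-blind verifier can guarantee both a fraction $\alpha$ and polynomially many steps if $\alpha=O(\log n/n)$. It cannot if $\alpha=\omega(\log^2n/n)$.

## 5. Conclusion

The vertex count behind the termination guarantee for linear models cannot be improved. Moreover, guaranteeing any constant fraction of the largest violation rules out a polynomial step bound for verifiers that return vertices. This is a limitation of the loop rather than of the problem: for least squares, $R$ is a convex quadratic program of linear size after introducing auxiliary variables (Soyster, 1973).

**Future Work.** Our lower bounds assume exact retraining and use badly conditioned losses, so they do not predict typical behaviour. Theorems 3 and 4 do not cover approximate verifiers that return points other than vertices. For constant $\alpha<1$, the gap between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ remains open.

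## A. Proofs

### A.1 Theorem 1

Let $\varepsilon=1/(n+2)$. Take the $2n$ points $\pm\varepsilon^ke_k$ with labels $-1\mp\varepsilon^k$. Their mean squared error is
$$J=(b+1)^2+\sum_kc_k(w_k+1)^2,\qquad c_k=\varepsilon^{2k}/n.$$

Write $B\succ A$ if the least element of the symmetric difference lies in $B$. Fix $A$, and let $S=\{B:B\succ A\}$ and $(w,b)=\theta(S)$. We claim that $b<0$ and $\{k:w_k\le0\}=A$.

Increasing a parameter preserves feasibility, so all parameters are at least $-1$. Hence $w_k\le n$, since otherwise all constraints containing $k$ are slack and $w_k$ could be decreased. As $\emptyset\notin S$, the point with bias $-1$ and all weights $n$ is feasible. Its loss is at most $(n+1)^2\varepsilon^2<1$, so $b<0$.

Suppose $w_k>0$ for some $k\in A$. Decrease $w_k$ by a small $\tau>0$ and increase all later weights by $\tau$. Only constraints $B\in S$ with $\max B=k$ lose value. For these, $B\setminus\{k\}\in S$, so their slack was at least $w_k$. The move is therefore feasible. The derivative of $J$ along it is at most
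$$2c_k\Big(-1+\frac{(n+1)\varepsilon^2}{1-\varepsilon^2}\Big)<0,$$
a contradiction. For $k\notin A$, we have $A\cup\{k\}\in S$, so $w_k\ge-g(\theta,A)>0$. This proves the claim.

By induction, the verifier returns all $2^n$ vertices in decreasing order. The following step terminates. ∎

### A.2 Cascades

A *cascade* writes $\theta$ as an invertible affine function of ordered variables $t_1,\dots,t_P$, where $P=n+1$. For every vertex $A$, the last variable occurring in $g(\theta(t),A)$ must have a positive coefficient. If this variable is $t_k$, we say that $A$ *ends in* $t_k$. Its constraint then reads $t_k\ge\mu_A(t_{<k})$ with $\mu_A$ affine.

Each variable also has an affine *target* $\lambda_k(t_{<k})$. All coefficients are rational. For a family $S$, put
$$F_k=\max\big(\{\lambda_k\}\cup\{\mu_A:A\in S\text{ ends in }t_k\}\big).$$
The *ideal iterate* $\hat\theta(S)$ is defined recursively by $\hat t_k=F_k(\hat t_{<k})$.

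**Lemma 6.** *For every cascade of polynomial bit size, there is a least-squares instance with $\|\theta(S)-\hat\theta(S)\|_1\le1/4$ for all $S$.*

*Proof.* Let the integer $\Lambda\ge2$ bound the sum of the absolute coefficients, including the constant term, of every $\lambda_k$, every $\mu_A$ and every coordinate of $\theta(t)$. Set
$$H=(\Lambda+1)^P,\qquad \delta=(12P\Lambda H^2)^{-2},\qquad J=\sum_k\delta^k(t_k-\lambda_k)^2.$$

Let $t$ be the minimiser for $S$, and let $\kappa=3H\sqrt\delta\le1$. We show by induction that $0\le t_k-F_k(t_{<k})\le\kappa$. Let $t'$ agree with $t$ before $k$ and satisfy $t'_i=F_i(t'_{<i})$ for $i\ge k$. Then $t'$ is feasible. The induction hypothesis gives $|t'_i|\le(\Lambda+1)^i$ for all $i$, so the residuals of $t'$ are at most $2H$ in absolute value. From $J(t)\le J(t')$,
$$(t_k-\lambda_k)^2\le(F_k-\lambda_k)^2+8H^2\delta .$$
Since $t_k\ge F_k\ge\lambda_k$, this gives $t_k-F_k\le\kappa$.

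Each $F_k$ is $\Lambda$-Lipschitz in the maximum norm, so $|t_k-\hat t_k|\le(\Lambda+1)^k\kappa$. Therefore $\|\theta(S)-\hat\theta(S)\|_1\le P\Lambda H\kappa=1/4$.

It remains to supply data. With $(\Delta w,\Delta b)=\theta-\theta(\emptyset)$, write $J=\sum_k(a_k^{\mathsf T}\Delta w+c_k\Delta b)^2$ with rational $a_k,c_k$. This form is positive definite. Put $\gamma=\sum c_k^2$, $\bar x=\sum c_ka_k/\gamma$ and $\tilde a_k=a_k-c_k\bar x$. Then
$$J=\gamma(\Delta b+\bar x^{\mathsf T}\Delta w)^2+\sum_k(\tilde a_k^{\mathsf T}\Delta w)^2 .$$
By the four-square theorem, $4P/\gamma=s_1^2+\dots+s_4^2$ with rational $s_i$ of polynomial size. Label the $8P$ points $\bar x\pm s_i\tilde a_k$ by the model $\theta(\emptyset)$. Their mean squared error is $J/\gamma$. ∎

### A.3 Theorem 2

Let $n=2d$. A *state* is a word in $\{0,2\}^d$, or a word $p1$ with $p\in\{0,2\}^{j-1}$ and $1\le j\le d$. There are $2^{d+1}-1$ states, which we order lexicographically. The successor of $p02\cdots2$ is $p1$, and that of $p1$ is $p20\cdots0$.

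The cascade variables are $b$ followed by the weights $u_1,v_1,\dots,u_d,v_d$. Writing $\rho$ for a variable minus its target, the targets are
$$\lambda(b)=-1,\qquad\lambda(u_j)=-1+\sum_{i<j}\rho(v_i),\qquad\lambda(v_j)=\lambda(u_j)+d\,\rho(u_j).$$

For a state $s$, let the vertex $A(s)$ contain the coordinates of $u_j$ and $v_j$ if $s_j=0$, and that of $u_j$ if $s_j=1$. Let $o_j$ count the zeros of $s$ before position $j$. We claim that the ideal iterate of $\{A(s'):s'<s\}$ has $b=-1$ and
$$(u_j,v_j)=\begin{cases}(-1,\,-1)&s_j=0,\\(-1,\;2o_j+2)&s_j=1,\\(2o_j+1,\;d(2o_j+2)-1)&s_j=2,\\(2o_i+2,\;2o_i+2)&s_i=1\text{ for some }i<j.\end{cases}$$

For feasibility, let $s'<s$ first differ from $s$ at position $j$. The bias and the earlier positions contribute $-1-2o_j$ to $g(\theta,A(s'))$.

- If $(s'_j,s_j)=(0,1)$, position $j$ cancels this contribution, and all later weights are positive.
- If $(s'_j,s_j)=(1,2)$, then $u_j$ cancels it, and $A(s')$ has no later coordinate.
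- If $(s'_j,s_j)=(0,2)$, then $u_j$ cancels it, and $v_j\ge2d-1$ outweighs all later negative weights.

Every variable equals its target, except $v_j$ when $s_j=1$ and $u_j$ when $s_j=2$. These exceed their targets. With $p=s_{<j}$, the tight constraints $A(p02\cdots2)$ and $A(p1)$, respectively, end in them. This proves the claim.

The ideal weights are non-zero integers and are negative exactly on $A(s)$. By Lemma 6, the true iterate has the same signs and $b<0$. So $A(s)$ is its unique most-violating counterexample, and the run passes through all states. The finitely many iterates involved depend continuously on the data, which gives the last assertion. ∎

**Remark (Lasso).** Tibshirani's algorithm minimises a sum of squares subject to $\|\beta\|_1\le\tau$. It repeatedly adds the constraint $\operatorname{sign}(\hat\beta)^{\mathsf T}\beta\le\tau$ for the current iterate $\hat\beta$. Substitute $\beta_i=w_i/2$ and $\beta_0=\tau-b-\sum_iw_i/2$, with $\tau$ so large that $\beta_0>0$ along the run above. A sign vector $\varsigma$ with $\varsigma_0=1$ and negative set $A$ satisfies $\tau-\varsigma^{\mathsf T}\beta=g(\theta,A)$. The algorithm therefore adds at least $2^{n/2+1}-1$ constraints on $n+1$ predictors.

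### A.4 A Counter Made of Blocks

This section serves Theorems 3 and 4. Assume $n\ge1/\alpha$, and put
$$M=10^{4n},\qquad K=M^{2d+2}.$$
The ordered coordinates contain disjoint intervals $B_1<\dots<B_{2d}$, called *blocks*, each a copy of $[m]$. Blocks $2j-1$ and $2j$ form *level* $j$. All other coordinates are *auxiliary*. A *code* assigns an $\ell$-element set $C(p)\subseteq[m]$ to every word $p$ over $\{0,2\}$ of length less than $d$.

**The scan.** Given a family $S$ of non-empty vertices, we label the coordinates in order as *open* or *closed*, and write down a state. A block is *raised* if some member of $S$ has its last coordinate there and contains only open coordinates. Once $p\in\{0,2\}^{j-1}$ has been written:

- The open part of $B_{2j-1}$ is $C(p)$. If this block is raised, write $2$ and close all of $B_{2j}$.
- Otherwise, the open part of $B_{2j}$ is $C(p)$. Write $1$ if this block is raised and $0$ if not.

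After a $1$, all later blocks are closed. The label of an auxiliary coordinate is a fixed function of which earlier blocks are raised.

A block is *pending* if it has open coordinates but is not raised. With $j=|p|+1$, the last pending block $h^*$ is $2j$ in state $p02\cdots2$ and $2j-1$ in state $p1$.

**Lemma 7 (One Block).** *Let $b=-1$. Suppose that, before $B_h$, closed coordinates have weight at least $K/2$ and open ones have weight in $[-2M^h,2nM^h]$. Let the weights in $B_h$ be*
$$w_i=M^{h+1}(t_h-1)+K\cdot[i\text{ closed}]+e_i,\qquad|e_i|\le1,\tag{2}$$
*where $t_h\ge0$ is the least value satisfying the members of $S$ whose last coordinate is in $B_h$. Then $t_h\in[3/4,5/4]$ if $B_h$ is raised, and $t_h=0$ otherwise. In $B_h$, closed weights are at least $K/2$ and open weights have absolute value at most $2M^{h+1}$.*

*Proof.* A member with a closed coordinate has value at least $K/2-2(n+1)M^{h+1}>0$ for every $t_h\ge0$. A member $A$ with only open coordinates has value $|A\cap B_h|M^{h+1}(t_h-1)$, up to a fixed term of absolute value at most $3n^2M^h\le M^{h+1}/4$. This gives the claim on $t_h$, and the weight bounds follow from (2). ∎

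We say that $\theta$ *displays* the scan of $S$ if:

- $-2\le b<0$;
- closed weights are at least $K/3$, and open auxiliary weights are at least $-M$;
- the open weights of each $B_h$ are within $2$ of $M^{h+1}(t_h-1)$, where $t_h=0$ if $B_h$ is pending and $t_h\in[3/4,5/4]$ if it is raised.

**Lemma 8 (Counterexamples Are Spread Out).** *Let $\theta$ display a scan with state other than $2\cdots2$. Every vertex $A$ satisfying (1) contains only open coordinates, and $|A\cap B_h|\ge\alpha\ell/2$ for some $h\ge h^*$.*

*Proof.* The negative parameters total at most $2(n+1)M^{2d+1}<K/3$ in absolute value. Hence $A$ has no closed coordinate.

For blocks $h\ge h^*$ with open coordinates, put $\omega_h=M^{h+1}\max(0,1-t_h)$. Their sum $\omega$ is at least $M^{h^*+1}$. We have
$$\operatorname{viol}(\theta)\ge\ell\omega-2n,\qquad -g(\theta,A)\le\sum_h|A\cap B_h|\,\omega_h+2(n+1)M^{h^*}.$$
If all these intersections were smaller than $\alpha\ell/2$, then (1) would give $\alpha\ell\omega/2\le6nM^{h^*}$. This implies $M\le12n/\alpha$, which is false. ∎

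A vertex $A$ returned in state $s'$ is a *collision* if, for some block $B_h$ of some level $i\le|s'|$,
$$|A\cap B_h|\ge\alpha\ell/2\quad\text{and}\quad A\cap B_h\subseteq C(q)$$
for a word $q\in\{0,2\}^{i-1}$ lexicographically larger than $s'_{<i}$.

**Lemma 9 (Slow Progress).** *Suppose a run reaches a family $S_0$ of non-empty vertices that meet no block. Suppose $\theta(S)$ displays the scan of $S$ for every family $S\supseteq S_0$ of non-empty vertices. Until a collision occurs or the last state is reached, each step keeps the state or moves to its successor. This holds even if a step adds several vertices satisfying (1).*

*Proof.* The state of $S_0$ is $0\cdots0$. Consider a step in state $s$, and assume the claim for earlier steps. By Lemma 8, every new vertex is non-empty and has its last coordinate in or after $B_{h^*}$. If that coordinate is later, it is auxiliary or belongs to a raised block. So the scan changes only if some new vertex raises $B_{h^*}$.

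In that case, the state $p02\cdots2$ becomes $p1$, as required. The state $s=p1$, of length $j$, becomes a state $s''$ starting with $p2$. We must show that no block of a level after $j$ is now raised.

Suppose a vertex $A$, returned in a state $s'\le s$, raises such a block. Its coordinates were open when it was returned, so $|s'|>j$. Thus $s'$ first differs from $s$ at a position $k\le j$, where $s'_k=0$ and $s''_k=2$. Block $2k$ was pending in $s'$, so Lemma 8 gives $|A\cap B_h|\ge\alpha\ell/2$ for some $h\ge2k$.

All coordinates of $A$ are open in the new scan, in which $B_{2k}$ is closed. Hence $B_h$ has level $i>k$, and $A\cap B_h\subseteq C(s''_{<i})$. Since $s''_{<i}>s'_{<i}$, the vertex $A$ is a collision. ∎

In every state $b<0$, so the specification is violated. Consequently, a run with no collision in its first $2^{d+1}$ steps from $S_0$ has at least $2^{d+1}$ steps.

### A.5 Theorem 3

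For $d\ge1$, we build an instance of dimension $O(d^2/\alpha^2)$ on which every run has at least $2^{d+1}$ steps. The dimension can be increased freely. The theorem follows with $d=\lfloor c\alpha\sqrt n\rfloor$, the case $d=0$ being trivial.

**The code.** Let $Q=\lceil8/\alpha\rceil$, $\ell=\lceil6d/\alpha\rceil$ and $m=Q\ell$. Identify $[m]$ with $[\ell]\times\mathbb Z_Q$. Choose $v_1,\dots,v_d\in\mathbb Z_Q^\ell$ independently and uniformly, and let $C(p)$ be the graph of the vector $\sum_{j:p_j=2}v_j$.

Each non-trivial combination of the $v_j$ with coefficients in $\{-1,0,1\}$ is uniform. By the Chernoff bound, it has at least $\alpha\ell/2$ zeros with probability at most $(e/4)^{\alpha\ell/2}<3^{-d}$. We can therefore fix the $v_j$ so that $|C(p)\cap C(q)|<\alpha\ell/2$ for distinct words of equal length. Returned vertices contain only open coordinates, so collisions are impossible.

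**The circuit.** Each block gets a *sensor gate*, whose value is $1$ exactly if the block is not raised. Using NOR gates with at most two inputs, we compute for each block coordinate $i$ its own gate $\gamma(i)$, whose value is $1$ exactly if $i$ is closed.

We have $C(p0)=C(p)$, and $C(p2)$ is the image of $C(p)$ under a permutation that depends only on $|p|$. So $O(m)$ gates per level suffice. Let $G$ be the number of gates, so that $2d+2\le G=O(dm)$. Order gates and blocks so that every gate follows its inputs and every block follows its gates $\gamma(i)$. Number the gates in this order.

The coordinates are $G$ *switches*, followed by the gates and blocks. To increase the dimension, add unused gates with their switches and, if parity requires it, one initial closed coordinate. That coordinate has its weight as its variable and the constant target $11\sigma$, with $\sigma$ defined next. It never occurs in a counterexample, and we ignore it.

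**The cascade.** Put $W_0=1$, $W_k=KM^k$ for $k\ge1$, and $\sigma=MW_G$. The variables are, in order:

1. offsets $r_i$ for all block coordinates except the first of each block, for which we set $r_i=0$;
2. the bias $b$;
3. switch variables $y_1,\dots,y_G$;
4. gate variables $z_k$ and block variables $t_h$, in circuit order.

Switch $k$ has weight $y_k$, and gate $k$ has weight $\sigma z_k$. A coordinate $i\in B_h$ has weight
$$M^{h+1}(t_h-1)+Kz_{\gamma(i)}+\sigma(1-y_1)+r_i.$$
This map is invertible. Each non-empty vertex ends in the switch, gate or block variable of its last coordinate, and $\emptyset$ ends in $b$.

The targets are $0$ for $r_i$ and $t_h$, $-1$ for $b$, and $-W_k$ for $y_k$. The target of $z_k$ is $L_k+D_k$. Here $L_k$ is $1$ minus twice the sum of the gate's input variables, where the input of a sensor is $t_h$. Further,
$$D_k=\sum_{a=1}^Gc_{k,a}(\xi_a-\xi_{a+1}),\qquad \xi_a=-y_a/W_a,\qquad\xi_{G+1}=0.$$
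The constant $c_{k,a}$ is the value of $z_k-L_k$ at the *$a$-th nominal point*, which has $z_a=-1$, all other $z_k=6^G$ and all $t_h=0$. Thus $|c_{k,a}|\le6^{G+1}$.

All coefficients have polynomial bit size, so Lemma 6 provides a least-squares instance. Below we compute with ideal iterates. They have $r=0$ and, as long as $\emptyset\notin S$, also $b=-1$. True constraint values differ from ideal ones by at most $1/4$.

**Stages.** A switch is *set* if a member of $S$ ends in it. *Stage $a$* means that exactly the switches $a+1,\dots,G$ are set. An unset switch has $y_k=-W_k$, and a set switch has $|y_k|\le1+\sum_{i<k}|y_i|$. Hence, in stage $a$,
$$1+\sum_k|y_k|\le2^GW_a.\tag{3}$$
It follows that $D_k$ is within $\eta_a=144^GW_a/W_{a+1}$ of $c_{k,a}$, where $c_{k,0}=0$. Our choice of $M$ gives $5^G\eta_a\le1/10$ for all $a$, and $5^G\eta_0\le1/K$.

**The opening phase.** Call a gate *installed* if some member of $S$ consists of this gate and switches only. The run starts in stage $G$. We maintain the following invariant in stage $a\ge1$: all gates after $a$ are installed, and every stored vertex is non-empty and consists of switches and at most one gate.

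Under this invariant, all $t_h=0$. By (3), every stored lower bound on a gate variable has absolute value at most $1/2$. The deviation of a gate's target from its $a$-th nominal value is at most $\eta_a$ plus four times the largest earlier deviation. Going through the gates in order gives:

- Gates before $a$ deviate by at most $5^G\eta_a\le1/10$.
- We have $z_a\in[-3/2,1/2]$, and $z_a\le-1/2$ unless gate $a$ is installed.
- Gates after $a$ deviate by at most $5^G$.

As $6^G-5^G\ge11$, all gates other than $a$ have weight at least $11\sigma$. So do all block coordinates, because $y_1=-W_1$. The negative parameters total at most $2\sigma$ in absolute value. Every counterexample therefore consists of switches and possibly gate $a$.

While gate $a$ is not installed, the violation is at least $\sigma/2-1/4$. A vertex without this gate is violated by at most $2^GW_a+1/4$, which fails (1). So the next step installs gate $a$ and does not change the stage.

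After that, the violation is at least $W_a-1/4$. A subset of the first $a-1$ switches is violated by at most $2W_{a-1}+1/4$, which again fails (1). Every returned vertex thus ends in switch $a$, a later switch or gate $a$. The run stays in stage $a$ or passes to stage $a-1$, and the invariant is preserved.

The run cannot stop while $b<0$. It therefore reaches stage $0$, with a family $S_0$ that installs every gate and meets no block.

**The counting phase.** Let $S\supseteq S_0$ be any family of non-empty vertices. Only one vertex ends in the first switch, so $y_1=1$ exactly. Declare all switches open, and declare a gate open if its Boolean value is $0$.

We prove the following along the circuit order:

- Each $z_k$ is within $5^k\eta_0$ of its Boolean value.
- An open gate preceded by exactly $h-1$ blocks has weight in $[-2^G,2nM^h]$.
- Each block satisfies the conclusion of Lemma 7.

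Consider gate $k$. If its Boolean value is $1$, its target is within $5^k\eta_0$ of $1$. Otherwise, its target is at most $-1/4$. All earlier weights are at least $-2M^h$, so every stored lower bound on the gate's weight is at most $2nM^h$. The installing vertex gives a lower bound of at least $-2^G$, by (3).

For value $1$, the variable therefore equals its target, and the weight exceeds $K/2$. For value $0$, the weight lies in $[-2^G,2nM^h]$. Then $|z_k|\le K/\sigma\le\eta_0$, using $G\ge2d+2$.

For a block, the weights have the form (2), since $K\cdot5^G\eta_0\le1$. The earlier weights meet the hypotheses of Lemma 7, by (3) and the induction hypothesis. This completes the induction.

By Lemma 6, $\theta(S)$ displays the scan of $S$. There are no collisions, so Lemma 9 gives at least $2^{d+1}$ steps. ∎

### A.6 Theorem 4

Let $\ell=\lceil10d/\alpha\rceil$ and $m=2\ell$, so that the blocks occupy $O(d^2/\alpha)$ coordinates. Any remaining coordinates come first, are closed and have weight $K$. It suffices to force $2^{d+1}$ steps with probability at least $1/2$.

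Fix a code. For a family $S$ of non-empty vertices, define $\hat\theta(S)$ by setting $b=-1$ and applying Lemma 7 block by block with all $e_i=0$. This vector displays the scan of $S$. It is determined by $(t_1,\dots,t_{2d})$, because a block is raised exactly if $t_h>0$.

**A loss with these iterates.** List the distinct vectors $\hat\theta(S)$ as $\theta_1,\theta_2,\dots$ in lexicographic order of $t$. Let $\hat\theta(S)=\theta_a$. For each raised block $h$, choose a tight member $A_h\in S$ with last coordinate in $B_h$, and put
$$Y_S(\theta)=\sum_{h\text{ raised}}\varepsilon^hg(\theta,A_h).$$
Then $Y_S(\theta_a)=0$.

Let $a'<a$, and let $h$ be the first index at which the two $t$-vectors differ. Block $h$ is raised in $\theta_a$. The weights before $B_h$ agree, and those in $B_h$ are strictly smaller in $\theta_{a'}$. So the first non-zero term of $Y_S(\theta_{a'})$ is negative. For small $\varepsilon>0$, we obtain $Y_S(\theta_{a'})<0$ for all such $S$ and $a'$.

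Define
$$J_S(\theta)=\kappa_a+\|\theta-\theta_a\|_2^2+\nu_aY_S(\theta),\qquad J=\max_SJ_S,$$
choosing the constants in order of $a$. First take $\kappa_a>J_{S'}(\theta_a)$ for all $S'$ of smaller index. Then take $\nu_a>0$ so large that $J_S(\theta_{a'})<\kappa_{a'}$ for all $S$ of index $a$ and all $a'<a$.

The loss $J$ is strictly convex and coercive, and $J(\theta_a)=\kappa_a$. If $\theta$ satisfies the constraints in $S$, then $Y_S(\theta)\ge0$, so $J(\theta)\ge\kappa_a+\|\theta-\theta_a\|_2^2$. Hence $\theta(S)=\hat\theta(S)$, and Lemma 9 applies with $S_0=\emptyset$.

**A random code.** Choose the sets $C(p)$ independently and uniformly, and reveal each when a scan first reads it. A scan reads only prefixes of its own state, and the iterates depend only on the revealed sets.

Consider a step in state $s'$ with no earlier collision. By Lemma 9, no word $q\in\{0,2\}^{i-1}$ larger than $s'_{<i}$ has been read. As the verifier is loss-blind, each such $C(q)$ is still uniform given its answer. It contains a given set of at least $\alpha\ell/2$ elements with probability at most $2^{-\alpha\ell/2}\le2^{-5d}$.

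There are fewer than $2^{d+1}$ pairs of a block and a word of the matching length. A collision within $2^{d+1}$ steps therefore has probability at most $2^{2d+2-5d}\le1/2$. By averaging, some fixed code achieves this bound over the verifier's randomness alone. ∎

### A.7 Theorem 5

**A common counterexample.** Let $\theta^\dagger$ solve $R$. This is a convex program with finitely many linear constraints, one per vertex. It has multipliers $\nu_A\ge0$ such that
$$J(\theta)-\sum_A\nu_Ag(\theta,A)\ge J(\theta^\dagger)\quad\text{for all }\theta.$$
Every non-final iterate has $J(\theta)<J(\theta^\dagger)$, as it uniquely minimises a relaxation of $R$. If such an iterate exists, then $\nu\ne0$, and all non-final iterates violate the single point $x^*=\sum_A\nu_A\mathbf 1_A/\sum_A\nu_A$.

For the iterate $\theta$ of a non-final step $N$, let
$$E_N=\{x\in\mathcal X:-g(\theta,x)\ge\alpha\operatorname{viol}(\theta)\}.$$
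The cube $T=(1-\alpha)x^*+\alpha\mathcal X$ meets every $E_N$, because it contains the mixture of $x^*$ with a most-violating point.

**Covering a window.** Put $r=\min(n,\lfloor1/(2\alpha)\rfloor)$ and $\beta=1/r\ge2\alpha$. Split $[n]$ into $r$ groups of size at most $\lceil n/r\rceil\le4\alpha n+1$.

Each *window* $(a+[0,\beta]^n)\cap\mathcal X$ lies in $(1-\beta)u+\beta\mathcal X$ for some $u\in\mathcal X$. Write $u$ as a convex combination of $n+1$ vertices. Let $\mathcal Q(a)$ contain all vertices obtained by altering one of them within one group. Then $|\mathcal Q(a)|\le(n+1)\,n\,2^{4\alpha n+1}$.

For $x\in\mathcal X$, the convex hull of $\mathcal Q(a)$ contains $u$ with any one group replaced by the corresponding entries of $x$. Averaging over the groups gives $(1-\beta)u+\beta x$. So the hull contains the window.

**The verifier.** Let $\mathcal L_N=\bigcap_{i\le N}(E_i-[0,\beta]^n)$ be the convex set of positions whose window meets $E_1,\dots,E_N$. The verifier holds a position $a$, initially the centroid of $\mathcal L_1$. If $a\notin\mathcal L_N$, it moves $a$ to the centroid of $\mathcal L_N$. It then returns a most-violating member of $\mathcal Q(a)$. This vertex satisfies (1), since the hull of $\mathcal Q(a)$ meets $E_N$. The rule uses only the iterates.

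**Counting steps.** Every $\mathcal L_N$ contains all $a$ with $T\subseteq a+[0,\beta]^n$. Hence
$$(2n)^{-n}\le(\beta-\alpha)^n\le\operatorname{vol}\mathcal L_N\le2^n.$$
By Grünbaum (1960), each side of a hyperplane through the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. At a move, the new set excludes the previous centroid, so the volume has shrunk by this factor. There are thus $O(n\log(2n))$ moves. Between two moves, the verifier returns distinct members of one set $\mathcal Q(a)$. Multiplying the two bounds proves the theorem. ∎
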